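\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\opt}{\text{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Truth and Envy with Private Capacities:\\ A Quarter of the Optimal Welfare by Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a capacitated allocation game every agent has additive values for the items, but can use only a limited number of them. Cohen, Feldman, Fiat, Kaplan and Olonetsky showed that VCG with Clarke pivot payments is envy free when the capacities are equal. They asked how well the social welfare can be approximated for general capacities by a mechanism that is truthful, envy free, individually rational, and never pays the agents.

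We show that for randomized mechanisms the answer is a constant. We give a polynomial time mechanism that is truthful in expectation, is envy free ex ante, and obtains in expectation at least $1/4$ of the optimal welfare. This holds for any number of agents and items, with both values and capacities private. The mechanism is individually rational and has no positive transfers in every realization. It optimizes over a game in which every agent is replicated a geometrically distributed number of times, and serves only the last replica of each agent.

The same guarantees hold for budget additive valuations over divisible items. We also show that no mechanism with these properties guarantees $0.94$ of the optimal welfare, even for two agents with public capacities and two items.
\end{abstract}

\section{Introduction}

We study the sale of $n$ items to $m$ agents with quasi-linear utilities. Agent $i$ has a value $v_{ij}\ge 0$ for each item $j$ and a capacity $U_i$, and a bundle is worth to her as much as its best $U_i$ items. Following Cohen, Feldman, Fiat, Kaplan and Olonetsky~\cite{CFFKO10,CFFKO11} we call this a {\em capacitated allocation game}. We want a mechanism with high social welfare in which no agent gains by lying (truthfulness) and no agent prefers the bundle and payment of another to her own (envy freeness~\cite{Foley}).

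Either requirement alone is compatible with optimal welfare. VCG payments give truthfulness, by showing each agent prices that depend only on the others. Walrasian prices give envy freeness, by showing the same prices to all. The difficulty is that common prices must respond to the reports, and so an agent can move the prices she faces.

The two requirements can be met together in some cases. VCG with Clarke pivot payments is envy free for unit capacities (Leonard~\cite{Leonard}), for superadditive valuations (P\'apai~\cite{Papai}), and for equal capacities~\cite{CFFKO10}. It is not envy free for unequal capacities. Take two items, an agent of capacity $1$ who values each at $2$, and an agent of capacity $2$ who values each at $1$. Each gets one item, but the first agent pays $1$ and the second pays nothing. Cohen et al.\ proved that with unequal capacities a truthful and envy free mechanism that maximizes welfare must sometimes pay the agents. Feldman and Lai~\cite{FL} then showed that in general there is no such mechanism at all, although one exists for two items and for binary values.

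So welfare has to be given up, and the second open problem of~\cite{CFFKO10} asks how much, if the mechanism must also be individually rational and have no positive transfers. Selling all items as one lot loses a factor of up to $m$. Giving at most one item to each agent, as in Leonard's mechanism, loses a factor of up to $\max_i U_i$. We know of no published constant bound, deterministic or randomized.

We answer this question, up to the value of the constant, for randomized mechanisms. Truthfulness is in expectation over the coins of the mechanism, as in~\cite{LS,DD}, and agents compare lotteries when they assess envy. Both properties hold exactly, at every profile, with no prior and no large market assumption. These are weaker requirements than those of~\cite{CFFKO10}, where mechanisms are deterministic. In particular, an agent may envy another once the lottery has been drawn. Our results are as follows.

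\begin{enumerate}
\item For private values and arbitrary private capacities there is a polynomial time mechanism that is truthful in expectation, is envy free ex ante, and has expected welfare at least $\opt/4$. It is individually rational and has no positive transfers in every realization. Envy freeness holds in the strong sense of stochastic dominance. (See Sections~\ref{sec:mech} and~\ref{sec:cap}.)
\item The incentive, envy and welfare guarantees hold for every class of valuations in which one more replica of an agent can be served optimally without disturbing her earlier replicas. (See Section~\ref{sec:mech}.) Budget additive valuations over divisible items, with private values and budgets, are another such class. (See Section~\ref{sec:budget}.)
\item No mechanism that is truthful in expectation, envy free ex ante, individually rational and without positive transfers guarantees $0.94\cdot\opt$, even for two items and two agents with public capacities. (See Section~\ref{sec:lower}.)
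\end{enumerate}

The mechanism replaces agent $i$ by $r_i$ replicas, where the $r_i$ are independent geometric random variables, and computes an optimal allocation to the replicas. Agent $i$ receives the bundle of her last replica and pays the Clarke pivot payment of that replica. The geometric distribution is memoryless, so the competition met by a last replica has the same distribution whoever its owner is. Thus all agents in effect choose from one random menu, and there is no envy. An agent can manipulate this menu, since her earlier replicas are among her competitors. However, her expected utility is a nonnegative combination of the total utilities of her first $K$ replicas, $K=1,2,\ldots$, and each of these totals is maximized by the truth.

Several earlier works are related. Goldberg and Hartline~\cite{GH} study truthful and envy free auctions for digital goods, with revenue as the objective. Br\^anzei et al.~\cite{BFMZ} give such an auction for identical items and buyers with limited ability to pay; its guarantee depends on the largest market share. Babaioff, Ezra and Feige~\cite{BEF} obtain truthfulness, optimal welfare and stochastic envy freeness without money for submodular valuations with binary marginals. As for technique, our proof of truthfulness is an averaged VCG argument, in the spirit of~\cite{LS,DD}. Discarding part of an optimal allocation for the sake of incentives appears in Cole, Gkatzelis and Goel~\cite{CGG}. Competition against replicas, drawn from a prior, appears in the Bayesian reduction of Hartline, Kleinberg and Malekian~\cite{HKM}. To our knowledge the use of a memoryless number of replicas is new.

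\section{Preliminaries} \label{sec:def}

A {\em bundle} is a vector $x\in\{0,1\}^n$, or $x\in[0,1]^n$ if the items are divisible. The empty bundle is $0$ and the full bundle is $\one$. Several units of one item are listed as separate items. A {\em valuation} is a nondecreasing function $v_i$ on bundles with $v_i(0)=0$, continuous in the divisible case. For indivisible items, $v_i$ is {\em capacitated} if there are values $v_{ij}\geq0$ and a capacity $U_i\in\N=\{0,1,2,\ldots\}$ such that
\[
v_i(x)=\max\Big\{\sum_j v_{ij}y_j \;:\; y\in\{0,1\}^n,\ y\le x,\ \sum_j y_j\le U_i\Big\}.
\]
As in~\cite{CFFKO10}, an agent who considers a bundle larger than her capacity picks the part she likes best and pays the price of the whole.

We write $v=(v_1,\ldots,v_m)$ for a profile, $(v_i',v^{-i})$ for the profile in which $v_i'$ replaces $v_i$, and $\opt(v)$ for the maximum of $\sum_i v_i(x_i)$ over bundles with $\sum_i x_i\le\one$. A {\em randomized mechanism} maps a reported profile $v$ to random bundles $a_i(v)$ and payments $p_i(v)$, where $\sum_i a_i(v)\le\one$ in every realization. The following conditions are required for all profiles $v$ in the class under consideration, all agents $i$ and $\ell$, and all reports $v_i'$ in the class.

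\begin{itemize}
\item The mechanism is {\em truthful in expectation} if
\[
\E\big[v_i(a_i(v))-p_i(v)\big]\ \ge\ \E\big[v_i(a_i(v_i',v^{-i}))-p_i(v_i',v^{-i})\big].
\]
With private capacities, $v_i'$ may misstate the capacity as well as the values.
\item It is {\em envy free ex ante} if
\[
\E\big[v_i(a_i(v))-p_i(v)\big]\ \ge\ \E\big[v_i(a_\ell(v))-p_\ell(v)\big].
\]
\item It is {\em stochastically envy free} (cf.~\cite{BM}) if for every real $t$,
\[
\Pr\big[v_i(a_i(v))-p_i(v)\ge t\big]\ \ge\ \Pr\big[v_i(a_\ell(v))-p_\ell(v)\ge t\big].
\]
This implies envy freeness ex ante, and rules out envy under any attitude to risk.
\item It is {\em individually rational} if $v_i(a_i(v))\ge p_i(v)$, and has {\em no positive transfers} if $p_i(v)\ge0$, in every realization.
\end{itemize}

\noindent{\bf Replicated games:} For $r\in\N^m$, the game $G_r$ has $r_i$ {\em replicas} of each agent $i$, each with valuation $v_i$. The items are not replicated. Let $W_r(y)$ be the largest total value that the replicas can get from bundles whose sum is at most $y$, and let $W_r=W_r(\one)$. The {\em menu} of $G_r$ prices a bundle $x$ at the loss that its removal causes:
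\[
P_r(x)=W_r-W_r(\one-x)\ \ge\ 0 .
\]
This is the Clarke pivot payment of a newcomer to $G_r$ who receives $x$. We denote by $e_i$ the $i$th unit vector, and by $(k,r^{-i})$ the vector $r$ with $r_i$ replaced by $k$.

\section{VCG with randomly replicated agents} \label{sec:mech}

Our main result is the following.

\begin{theorem}\label{thm:main}
For capacitated allocation games with private values and private capacities there is a randomized mechanism that is truthful in expectation, stochastically envy free and individually rational, has no positive transfers, and has expected welfare at least $\opt(v)/4$ on every profile $v$. For rational values it runs in polynomial time.
\end{theorem}

The economic guarantees use a single property of capacitated valuations. We state it here and verify it in Section~\ref{sec:cap}.

\begin{definition}\label{def:nested}
A {\em nested rule} for a class of valuations assigns, to every profile $v$ from the class and every $r\in\N^m$, bundles $A_1(r),\ldots,A_m(r)$ with $\sum_i A_i(r)\le\one$, such that:
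\begin{enumerate}
\item[(a)] For all $i$ and $r^{-i}$,
\[
0=A_i(0,r^{-i})\le A_i(1,r^{-i})\le A_i(2,r^{-i})\le\cdots .
\]
For $r_i\geq 1$ we call $B_i(r)=A_i(r)-A_i(r-e_i)$ an {\em increment}.
\item[(b)] Giving the $k$th replica of each agent her $k$th increment is optimal in $G_r$:
\[
\sum_{i=1}^m\sum_{k=1}^{r_i} v_i\big(B_i(k,r^{-i})\big)=W_r .
\]
\end{enumerate}
\end{definition}

The allocation in (b) is feasible, because the first $r_i$ increments of agent $i$ add up to $A_i(r)$. Note that a new replica of $i$ may change the bundles of the other agents arbitrarily. Only the earlier replicas of $i$ must be left alone.

\medskip\noindent{\bf The last replica mechanism:} Fix a nested rule, and apply it to the reported profile.
\begin{enumerate}
\item Draw $r_1,\ldots,r_m$ independently, with $\Pr[r_i=k]=2^{-k-1}$ for $k\in\N$.
\item If $r_i=0$, agent $i$ receives nothing and pays nothing.
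\item If $r_i\ge1$, agent $i$ receives $B_i(r)$ and pays $P_{r-e_i}(B_i(r))$.
\end{enumerate}
Since $B_i(r)\le A_i(r)$, the outcome is always feasible.

\begin{theorem}\label{thm:nested}
For any class of valuations that has a nested rule, the last replica mechanism is truthful in expectation, stochastically envy free and individually rational, has no positive transfers, and has expected welfare at least $\opt(v)/4$.
\end{theorem}

We prove the theorem in four lemmas. The first says that a last replica gets its favorite bundle from the menu of the game without it.

\begin{lemma}\label{lem:menu}
For every $s\in\N^m$, every agent $i$ and every bundle $x$,
\begin{equation}\label{eq:menu}
v_i(x)-P_s(x)\ \le\ W_{s+e_i}-W_s ,
\end{equation}
with equality for $x=B_i(s+e_i)$.
\end{lemma}
\begin{proof}
By the definition of $P_s$, inequality (\ref{eq:menu}) says that $v_i(x)+W_s(\one-x)\le W_{s+e_i}$. This holds because in $G_{s+e_i}$ we may give $x$ to one replica of $i$ and divide $\one-x$ optimally among the remaining replicas.

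Let $x=B_i(s+e_i)$. By Definition~\ref{def:nested}(b), some optimal allocation in $G_{s+e_i}$ gives $x$ to a replica of $i$. The remaining replicas use at most $\one-x$, so $W_{s+e_i}\le v_i(x)+W_s(\one-x)$.
\end{proof}

Thus a truthful agent with $r_i\geq1$ has utility $W_r-W_{r-e_i}\ge0$, and the mechanism is individually rational. It has no positive transfers because menu prices are nonnegative.

\begin{lemma}\label{lem:ef}
The mechanism is stochastically envy free.
\end{lemma}
\begin{proof}
Let $\rho(r)=\prod_i 2^{-r_i-1}$ be the distribution of $r$. For every agent $\ell$ and every $s\in\N^m$,
\[
\rho(s+e_\ell)=\tfrac12\,\rho(s).
\]
As $s$ ranges over $\N^m$, the vector $s+e_\ell$ ranges over all $r$ with $r_\ell\ge1$. Hence the bundle and payment of agent $\ell$ have the same joint distribution as the result of the following experiment. Toss a fair coin, and independently draw $s$ from $\rho$. On tails, output the empty bundle at price $0$. On heads, output $B_\ell(s+e_\ell)$ at its price in the menu $P_s$.

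Run the experiments of agents $i$ and $\ell$ with the same coin and the same $s$. On tails both results have utility $0$ for agent $i$. On heads, Lemma~\ref{lem:menu} gives
\[
v_i\big(B_i(s+e_i)\big)-P_s\big(B_i(s+e_i)\big)\ \ge\ v_i\big(B_\ell(s+e_\ell)\big)-P_s\big(B_\ell(s+e_\ell)\big).
\]
Under this coupling agent $i$ always weakly prefers her own result, which proves stochastic dominance.
\end{proof}

\begin{lemma}\label{lem:ic}
The mechanism is truthful in expectation.
\end{lemma}
\begin{proof}
Fix an agent $i$ with true valuation $v_i$, and the reports $v^{-i}$ of the others. We also condition on $r^{-i}$. Suppose that $i$ reports $v_i'$. Let $w_k$ and $w_k'$ be the optimal welfare in $G_{(k,r^{-i})}$ under the profiles $(v_i,v^{-i})$ and $(v_i',v^{-i})$, respectively. Then $w_0'=w_0$.

Let $x_k$ and $\pi_k$ be the bundle and the payment of agent $i$ when she reports $v_i'$ and $r_i=k\ge1$. Her true utility in this event is $u_k=v_i(x_k)-\pi_k$. Lemma~\ref{lem:menu}, applied to the reported profile, gives
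\[
\pi_k=v_i'(x_k)-(w_k'-w_{k-1}').
\]
Summing over $k=1,\ldots,K$, we get
\begin{equation}\label{eq:prefix}
\sum_{k=1}^K u_k\ =\ \sum_{k=1}^K v_i(x_k)+\Big(w_K'-\sum_{k=1}^K v_i'(x_k)\Big)-w_0 .
\end{equation}
Consider the allocation of Definition~\ref{def:nested}(b) for the reported profile and the vector $(K,r^{-i})$. It gives $x_1,\ldots,x_K$ to the replicas of $i$, and the term in parentheses is its value to all other replicas. So the first two terms on the right of (\ref{eq:prefix}) are the welfare of this allocation under $(v_i,v^{-i})$, which is at most $w_K$. Therefore, for every $K\geq 1$,
\begin{equation}\label{eq:prefixbound}
\sum_{k=1}^K u_k\ \le\ w_K-w_0 ,
\end{equation}
and by (\ref{eq:prefix}) equality holds if $v_i'=v_i$.

The $u_k$ are bounded, since $0\le v_i(x_k)\le v_i(\one)$ and $0\le\pi_k\le v_i'(\one)$. Using $2^{-k-1}=\sum_{K\ge k}2^{-K-2}$, we may therefore write the expected utility of agent $i$ as
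\[
\sum_{k\ge1}2^{-k-1}u_k\ =\ \sum_{K\ge1}2^{-K-2}\sum_{k=1}^K u_k\ \le\ \sum_{K\ge1}2^{-K-2}(w_K-w_0).
\]
The bound on the right does not depend on $v_i'$ and is attained by $v_i'=v_i$.
\end{proof}

\begin{lemma}\label{lem:welfare}
The expected welfare of the mechanism is $\frac12\E[W_r]\ge\frac14\opt(v)$.
\end{lemma}
\begin{proof}
We have $\Pr[r_i=k]=\frac12\Pr[r_i\ge k]$. So, conditioned on $r^{-i}$, the expected value that agent $i$ receives is
\[
\sum_{k\ge1}\Pr[r_i=k]\,v_i\big(B_i(k,r^{-i})\big)
=\frac12\,\E\Big[\sum_{k=1}^{r_i}v_i\big(B_i(k,r^{-i})\big)\ \Big|\ r^{-i}\Big].
\]
Take expectations and sum over $i$. By Definition~\ref{def:nested}(b) the result is $\frac12\E[W_r]$.

Let $x_1^*,\ldots,x_m^*$ be an optimal allocation in the original game. In $G_r$ we can give $x_i^*$ to one replica of each agent $i$ with $r_i\ge1$. Hence $\E[W_r]\ge\sum_i\Pr[r_i\ge1]\,v_i(x_i^*)=\frac12\opt(v)$.
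\end{proof}

This proves Theorem~\ref{thm:nested}. The analysis is tight: a lone agent who wants a single item receives it exactly when $r_1=1$, which has probability $1/4$.

\section{Heterogeneous capacities: optimal assignments are nested} \label{sec:cap}

We now construct a nested rule for capacitated valuations. An {\em assignment} for a vector $c\in\N^m$ is an $m\times n$ zero-one matrix $M$ whose $i$th row $M_i$ has at most $c_i$ ones, and whose columns have at most one each. Its value is $v(M)=\sum_{i,j}v_{ij}M_{ij}$.

Write $rU=(r_1U_1,\ldots,r_mU_m)$. Then $W_r$ is the maximum value of an assignment for $rU$. Indeed, each replica of $i$ uses at most $U_i$ items, and conversely any set of at most $r_iU_i$ items can be split among $r_i$ replicas so that all of them are used.

Ties must be broken consistently. Define the {\em score} of a matrix $M$ to be the pair
\[
\sigma(M)=\Big(v(M),\ -\sum_{i,j}2^{(i-1)n+j}M_{ij}\Big),
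\]
and compare scores lexicographically. The score is additive, and distinct zero-one matrices have distinct scores. Let $M(c)$ be the assignment for $c$ with the highest score.

The next lemma is a sensitivity property of a kind familiar from network flows (see, e.g.,~\cite{GV}). We prove it by decomposing the difference of two optimal assignments, the tool used for equal capacities in~\cite{CFFKO10}.

\begin{lemma}\label{lem:flow}
For every $c\in\N^m$ and every agent $i$ we have $M_i(c)\le M_i(c+e_i)$, and these two bundles differ in at most one item.
\end{lemma}
\begin{proof}
Let $M=M(c)$ and $M'=M(c+e_i)$, and assume that $M\neq M'$. Form a digraph on the agents and the items, with an arc $\ell\to j$ if $M'_{\ell j}>M_{\ell j}$ and an arc $j\to\ell$ if $M'_{\ell j}<M_{\ell j}$. The excess of a vertex is its out-degree minus its in-degree. Partition the arcs into simple cycles and simple paths, where every path leads from a vertex of positive excess to a vertex of negative excess. A vertex of excess $d>0$ then starts exactly $d$ paths.

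Let $T$ be any one of these paths or cycles. Let $Z$ be the matrix that agrees with $M'-M$ on the pairs used by $T$ and is zero elsewhere. Each entry, row sum and column sum of $Z$ lies between $0$ and the corresponding quantity of $M'-M$. Consequently each entry, row sum and column sum of $M+Z$, and of $M'-Z$, lies between those of $M$ and $M'$.

In particular $M'-Z$ is an assignment for $c+e_i$. By the choice of $M'$ this gives $\sigma(Z)>(0,0)$. Then $M+Z$ has a higher score than $M$, so it is not an assignment for $c$. The only constraint that it can violate is the one of row $i$. The $i$th row sum of $Z$ is $1$ if $T$ is a path that starts at $i$, and is at most $0$ otherwise. So $T$ is a path that starts at $i$, and $M_i$ has exactly $c_i$ items.

Since $M_i'$ has at most $c_i+1$ items, the excess of $i$ is at most $1$. As $T$ was arbitrary, the whole digraph is a single simple path that starts at $i$. One arc leaves $i$ and none enters it. That is, agent $i$ gains one item and loses none.
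\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_i(r)=M_i(rU)$. Clearly $A_i(r)=0$ if $r_i=0$. Applying Lemma~\ref{lem:flow} $U_i$ times, we see that $A_i(r)\le A_i(r+e_i)$ and that every increment of agent $i$ has at most $U_i$ items. Thus $v_i$ is additive on each increment, and
\[
\sum_i\sum_{k=1}^{r_i}v_i\big(B_i(k,r^{-i})\big)=v\big(M(rU)\big)=W_r .
\]
So $A$ is a nested rule and Theorem~\ref{thm:nested} applies.

It remains to bound the running time. If $r_i\ge n+1$ then $r_iU_i$ and $(r_i-1)U_i$ are both zero or both at least $n$. Replacing $r_i$ by $\min\{r_i,n+1\}$ therefore does not affect the outcome, and $n+1$ fair coins per agent suffice. By Lemma~\ref{lem:menu}, an agent with $r_i\geq1$ pays $v_i(B_i(r))-W_r+W_{r-e_i}$. So the mechanism needs only $M(rU)$ and at most $m$ assignments $M((r-e_i)U)$. For rational values the score can be encoded by integer weights of polynomial length, and each of these assignments is then a maximum weight bipartite $b$-matching.
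\end{proof}

\begin{example}
Return to the game of the introduction, where agent 1 has capacity $1$ and values $(2,2)$, and agent 2 has capacity $2$ and values $(1,1)$. Agent 1 receives an item when $r_1\in\{1,2\}$, and pays $1$ for it if $r_2\ge1$ and $0$ otherwise. Her expected utility is $\frac38\cdot\frac32=\frac9{16}$. Agent 2 receives $2-r_1$ items for free when $r_2=1$ and $r_1\le1$, and nothing otherwise. This lottery is worth $\frac14\cdot\frac34\cdot2=\frac6{16}$ to agent 1, so the envy she had under VCG is gone. Agent 2 has expected utility $\frac5{16}$ for her own lottery and $\frac3{16}$ for that of agent 1.
\end{example}

\section{Divisible Items, Private Budgets} \label{sec:budget}

Here the items are divisible, and the limit applies to the value that an agent can derive. A valuation is {\em budget additive} if
\[
v_i(x)=\min\Big\{b_i,\ \sum_j v_{ij}x_j\Big\}
\]
for some $b_i\ge0$ and $v_{ij}\ge0$. The budget $b_i$ caps the value, and utilities remain quasi-linear.

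\begin{theorem}\label{thm:budget}
Budget additive valuations over divisible items have a nested rule. Hence, with values and budgets private, they admit a mechanism with all the properties listed in Theorem~\ref{thm:nested}.
\end{theorem}

Let $E$ be the set of pairs $(i,j)$ with $v_{ij}>0$, viewed as the edges of a bipartite graph whose vertex set $V$ consists of the agents and the items. For $X\in\mathbb{R}^E$ define the {\em loads}
\[
L_i(X)=\sum_j v_{ij}X_{ij}\quad\mbox{for an agent $i$},\qquad
L_j(X)=\sum_i X_{ij}\quad\mbox{for an item $j$}.
\]
For $c\in\mathbb{R}^m_{\ge0}$, say that $X\ge0$ is {\em feasible for $c$} if $L_i(X)\le c_i$ for all agents and $L_j(X)\le1$ for all items. We write $X_i$ for the bundle that $X$ gives to agent $i$.

Let $rb=(r_1b_1,\ldots,r_mb_m)$. Then $W_r$ is the maximum of $\sum_iL_i(X)$ over all $X$ feasible for $rb$. In one direction, split $X_i$ equally among the replicas of $i$. In the other, remove worthless items from each replica's bundle and scale it down until its additive value is at most $b_i$.

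The score of $X$ is now the vector that lists the value $\sum_iL_i(X)$, then $-\sum_{i,j}X_{ij}$, and then the entries of $X$ in a fixed order. It is linear and injective. Let $X(c)$ be the point feasible for $c$ whose score is lexicographically largest. It has maximum value and, subject to that, uses the smallest total quantity.

We use the following fact of Rockafellar~\cite{Rock}. Call a nonzero vector of a linear subspace of $\mathbb{R}^N$ {\em elementary} if its support is minimal among the nonzero vectors of the subspace. Then every nonzero vector $d$ of the subspace is a sum of elementary vectors, each of which has, in every coordinate, either the value zero or the sign of $d$.

\begin{lemma}\label{lem:budget}
Let $\Delta\ge0$, $X=X(c)$ and $X'=X(c+\Delta e_i)$. Then $X_i\le X_i'$ and $L_i(X')-L_i(X)\le\Delta$.
\end{lemma}
\begin{proof}
Assume that $D=X'-X\ne0$. The vectors $(Z,L(Z))$, $Z\in\mathbb{R}^E$, form a subspace of $\mathbb{R}^E\times\mathbb{R}^V$. Decompose $(D,L(D))$ as above, and let $(Z,L(Z))$ be any term. Each of its coordinates lies between $0$ and the corresponding coordinate of $(D,L(D))$.

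It follows that $X'-Z$ is feasible for $c+\Delta e_i$, so the score of $Z$ is lexicographically positive. Hence $X+\epsilon Z$ is infeasible for $c$, for every $\epsilon\in(0,1]$. Its entries and loads lie between those of $X$ and $X'$, so it can violate only the constraint of agent $i$. Therefore
\begin{equation}\label{eq:tight}
L_i(X)=c_i\qquad\mbox{and}\qquad L_i(Z)>0 .
\end{equation}
The equality gives $L_i(X')-L_i(X)\le\Delta$. It remains to show that $Z_i\ge0$.

Suppose that $Z_{ij}<0$ for some $j$. Let $f$ be the number of edges on which $Z$ is nonzero, let $g$ be the number of vertices that these edges touch, and let $h$ be the number of vertices at which $L(Z)$ is nonzero. Consider the vectors of the subspace whose support lies within that of $(Z,L(Z))$. They are the solutions of $g$ homogeneous equations, one defining the load of each touched vertex, in $f+h$ unknowns. By minimality of the support they form a space of dimension one, so
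\[
f+h\le g+1 .
\]
For the solution $(Z,L(Z))$, each of the $g$ equations has a nonzero term, and hence at least two. The equation of agent $i$ has at least three: the load $L_i(Z)>0$, the negative entry $Z_{ij}$, and some positive entry of $Z_i$. An edge appears in two equations and a load in one, so
\[
2f+h\ge2g+1 .
\]
The two inequalities give $h\le1$. Thus $Z$ changes no load other than that of agent $i$.

So $X+Z\geq 0$ uses the same quantity of every item as $X$, and gives every other agent the same value. By (\ref{eq:tight}) the load of agent $i$ in $X+Z$ is more than $c_i$. Scale down her bundle until her load is $c_i$. The result is feasible for $c$, has the same value as $X$, and uses a strictly smaller total quantity. This contradicts the choice of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $A_i(r)=X_i(rb)$. If $r_i=0$ then $A_i(r)=0$, because all edges have positive value. By Lemma~\ref{lem:budget} with $\Delta=b_i$, every increment of agent $i$ is nonnegative and has additive value at most $b_i$. So $v_i$ equals the additive value on each increment, and the values of the increments in Definition~\ref{def:nested}(b) add up to $\sum_iL_i(X(rb))=W_r$.
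\end{proof}

\section{2 agents, 2 items: a constant loss is necessary} \label{sec:lower}

Lotteries do not bring the welfare arbitrarily close to the optimum. The next theorem is a quantitative and randomized counterpart of the impossibility result of~\cite{CFFKO10}, and uses the same capacities.

\begin{theorem}\label{thm:lower}
Consider two items and two agents with public capacities $1$ and $2$. No mechanism that is truthful in expectation, envy free ex ante, individually rational and without positive transfers has expected welfare at least $0.94\cdot\opt(v)$ on every profile $v$. This holds even if the last two properties are required only in expectation.
\end{theorem}
\begin{proof}
Suppose that there is such a mechanism, and put $\epsilon=0.06$ and $\lambda=\ln\frac1{2\epsilon}<2.13$. Let agent 1 value each item at $\alpha$, and let agent 2 value each item at $\beta$. Let $x(\alpha,\beta)$ be the probability that agent 1 receives a nonempty bundle, $y(\alpha,\beta)$ the expected number of items of agent 2, and $u_1(\alpha,\beta)$, $u_2(\alpha,\beta)$ the expected utilities. Then $x\le1$, $x+y\le2$, and
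\begin{equation}\label{eq:approx}
\alpha x+\beta y\ \ge\ (1-\epsilon)\max\{2\beta,\alpha+\beta\}.
\end{equation}
By truthfulness, $u_1$ is convex in $\alpha$ with subgradient $x$, and $u_2$ is convex in $\beta$ with subgradient $y$.

For $\alpha<1$, inequality (\ref{eq:approx}) and $y\le2-x$ give $x(\alpha,1)\le2\epsilon/(1-\alpha)$. There are no positive transfers, so $u_1(0,1)\le0$. Hence
\begin{equation}\label{eq:u1}
u_1(2,1)\ \le\ \int_0^{1-2\epsilon}\frac{2\epsilon}{1-\alpha}\,d\alpha+(1+2\epsilon)\ =\ 1+2\epsilon+2\epsilon\lambda .
\end{equation}

For $0<\beta\le1$, inequality (\ref{eq:approx}) and $x\le1$ give $y(2,\beta)\ge1-\epsilon-2\epsilon/\beta$. By individual rationality $u_2(2,2\epsilon)\ge0$. Hence
\begin{equation}\label{eq:u2}
u_2(2,1)\ \ge\ \int_{2\epsilon}^1\Big(1-\epsilon-\frac{2\epsilon}\beta\Big)d\beta\ \ge\ 1-3\epsilon-2\epsilon\lambda .
\end{equation}

Now fix $(\alpha,\beta)=(2,1)$. Agent 2 receives both items with probability at most $1-x$, so her bundle is nonempty with probability at least $x+y-1$. Her expected payment is $y-u_2$. By (\ref{eq:approx}) and (\ref{eq:u2}), the expected utility of agent 1 for the outcome of agent 2 is at least
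\[
2(x+y-1)-(y-u_2)\ =\ (2x+y)-2+u_2\ \ge\ 2-6\epsilon-2\epsilon\lambda .
\]
Envy freeness and (\ref{eq:u1}) now give $8\epsilon+4\epsilon\lambda\ge1$. But $8\epsilon+4\epsilon\lambda<0.48+0.24\cdot2.13<1$.
\end{proof}

\section{Conclusion and open problems}

When truthfulness and envy are evaluated on lotteries, unequal and private capacities cost only a constant factor of the social welfare. Some natural questions remain.

\begin{enumerate}
\item The best fraction of the welfare that can be guaranteed in this model lies between $1/4$ and $0.94$. What is it? Is it larger for public capacities, or with positive transfers?
\item Can a mechanism that is truthful in expectation and envy free ex ante guarantee a constant fraction for all gross substitutes valuations, or for all subadditive ones? Theorem~\ref{thm:nested} does not apply to these classes. Consider two identical items and an agent with marginal values $2$ and $1$. One replica takes both items but two replicas must take one each, so there is no nested rule.
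\item Does the mechanism guarantee of Theorem~\ref{thm:budget} hold, with some constant, when the items are indivisible?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BEF} M.~Babaioff, T.~Ezra, and U.~Feige. Fair and truthful mechanisms for dichotomous valuations. In {\em AAAI}, 2021. arXiv:2002.10704.

\bibitem{BM} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. {\em Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem{BFMZ} S.~Br\^anzei, A.~Filos-Ratsikas, P.~B. Miltersen, and Y.~Zeng. Walrasian pricing in multi-unit auctions. In {\em MFCS}, 2017. arXiv:1602.08719.

\bibitem{CFFKO10} E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan, and S.~Olonetsky. Truth and envy in capacitated allocation games. arXiv:1003.5326, version of March 2010.

\bibitem{CFFKO11} E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan, and S.~Olonetsky. Truth, envy, and truthful market clearing bundle pricing. In {\em WINE}, 2011.

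\bibitem{CGG} R.~Cole, V.~Gkatzelis, and G.~Goel. Mechanism design for fair division. In {\em ACM EC}, 2013.

\bibitem{DD} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In {\em FOCS}, 2009.

\bibitem{FL} M.~Feldman and J.~Lai. Mechanisms and impossibilities for truthful, envy-free allocations. In {\em SAGT}, 2012.

\bibitem{Foley} D.~Foley. Resource allocation and the public sector. {\em Yale Economic Essays}, 7:45--98, 1967.

\bibitem{GH} A.~V. Goldberg and J.~D. Hartline. Envy-free auctions for digital goods. In {\em ACM EC}, 2003.

\bibitem{GV} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. {\em Mathematics of Operations Research}, 10(3):471--497, 1985.

\bibitem{HKM} J.~D. Hartline, R.~Kleinberg, and A.~Malekian. Bayesian incentive compatibility via matchings. In {\em SODA}, 2011.

\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. In {\em FOCS}, 2005.

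\bibitem{Leonard} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. {\em Journal of Political Economy}, 91(3):461--479, 1983.

\bibitem{Papai} S.~P\'apai. Groves sealed bid auctions of heterogeneous objects with fair prices. {\em Social Choice and Welfare}, 20(3):371--385, 2003.

\bibitem{Rock} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In {\em Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

\end{thebibliography}

\end{document}
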